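# How Fair Can a Differentially Private Classifier Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagielski et al. learn classifiers that approximately satisfy equalized odds on a sample of size $m$ while keeping the protected attribute $\epsilon$-differentially private. We prove a floor on the fairness violation of every such learner with informative predictions, even when the attribute is independent of all other data and is available at test time. For $k$ disjoint groups the floor is $\Omega(k\ln k/(\epsilon m))$, so their best fairness bound is optimal, logarithm included. For $t$ binary protected attributes it is $\Omega(\sqrt{t\min\{t,\ln m\}}/(\epsilon m))$.

We then show that both floors are attained, by actual yes/no decisions and under pure differential privacy. Any attribute-blind randomized classifier can be privately rounded, without changing anyone's acceptance probability, at an additional violation of the order of the floor. For $t\gg\ln m$, this is smaller than the error needed merely to release the groups' frequencies. The main tool is a pure differentially private vector balancing theorem that does not depend on the dimension.

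## 1 Introduction

A lender may be required to treat demographic groups alike and yet be barred from learning who belongs to them. Jagielski et al. [JKM+19] propose that a regulator who holds the protected attributes train the model, with differential privacy in those attributes. Their algorithms leave some fairness violation even when asked for none. At best it is $O(\ln k/(\hat q m\epsilon))$, where $k$ is the number of groups and $\hat q$ is the smallest frequency of a (group, label) pair. We ask how much of this residue is unavoidable, and how it grows when several attributes are protected at once.

**The gap between rates and decisions.** The guarantees of [JKM+19] are averages over the coins of a randomized classifier. The decisions that are eventually made can be much less fair.

*Example. Accept each of $m$ applicants independently with probability $1/2$. This rule is perfectly private and, on average, perfectly fair. Yet two large groups will see acceptance rates that differ by about $1/\sqrt m$. The regulator could instead accept exactly half of each group. But an observer who knows all attributes except one could then deduce the last from the decisions.*

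**Our approach: balancing without counting.** The example suggests that the imbalance left in the outcome must itself act as privacy noise. We prove this for classifiers as well as for decisions, which gives our lower bound. One might then expect the imbalance to be as large as the noise needed to count the groups privately. Under pure differential privacy this is false, and our algorithm balances the groups more accurately than they can be counted.

### 1.1 Our Results

As in [JKM+19], error and fairness are measured in-sample.

- **A floor for all learners** (Theorem 3.1). It applies to proper and improper learners, with or without test-time access to the attribute. On data with one binary feature, any two of privacy, accuracy and a violation below the floor are achievable, but not all three (Corollary 3.2).
- **Private vector balancing** (Theorem 4.1). Given private vectors of norm at most $1$ that take at most $N$ distinct values, an $\epsilon$-DP algorithm finds signs whose signed sum has size $O(\sqrt{\ln (2N)}/\epsilon)$ in each fixed direction.
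- **Optimal private decisions** (Theorems 4.5 and 4.6). Rounding by this method matches the floor up to a constant factor.

| Protected groups | Independent coins | Floor ($\delta\le 1/m$) | Our rounding ($\delta=0$) |
|---|---|---|---|
| $k$ disjoint groups (largest gap) | $\sqrt{\frac{k\ln k}{m}}$ | $\Omega\left(\frac{k\ln k}{\epsilon m}\right)$ | $O\left(\frac{k\ln k}{\epsilon m}\right)$ |
| $t$ binary attributes (root mean square gap) | $\frac1{\sqrt m}$ | $\Omega\left(\frac{\sqrt{t\min\{t,\ln m\}}}{\epsilon m}\right)$ | $O\left(\frac{\sqrt{t\min\{t,\ln m\}}}{\epsilon m}\right)$ |

*Table 1: Results for roughly balanced groups and labels, in the parameter range of Theorem 3.1. The second and fourth columns give the violation added when a randomized classifier is turned into decisions.*

Our algorithm is not computationally efficient. It also takes the randomized classifier as given: we do not claim that the best fair classifier in an arbitrary class can be learned at these rates.

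### 1.2 Related Work

Our model is that of [JKM+19], who build on [HPS16] and [ABD+18]. Cummings et al. [CGKM19] show that pure privacy and exact fairness together rule out nontrivial accuracy. Theorem 3.1 is a tight quantitative counterpart for attribute privacy, and it allows $\delta>0$. Its proof adapts the packing method of [HT10]. The form of the bound echoes the $\sqrt{t\ln(1/\delta)}/\epsilon$ bound of [SU16] for counting queries.

Without privacy, [CGN19] study the derandomization of fair classifiers, and the Gram–Schmidt walk [BDGL18] gives subgaussian vector balancing, following [Ban98]. Guo, Spielman and Zhang [GSZ26] obtain subgaussian balancing from an Ising model. Our Lemma 4.2 is of the same kind, and we do not claim that phenomenon as new. We give a short proof in the high-temperature range that we need. Fourier methods were used in discrepancy theory by [HR19], among others.

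The closest private results concern fair division. Manurangsi and Suksompong [MS23] give positive results when one entry of an agent–item matrix is protected, and Dupré la Tour [Dup26] continues this line through private multicolor discrepancy. Here an entire column is protected, namely all of one person's group memberships. Reducing this to entry privacy would replace $\epsilon$ by about $\epsilon/t$.

We also use the exponential mechanism [MT07], bitwise rounding [LSV86], Maurey's sampling argument, perceptron-based covers [Zha02], and the method of mixtures [APS11].

## 2 Model and Preliminaries

The sample consists of $m$ triples $(X_i,A_i,Y_i)$. The features $X_i$ and labels $Y_i\in\{0,1\}$ are public, and $A_i\in\mathcal A$ is protected. A group is a subset of $\mathcal A$. We focus on two cases:

- *$k$ disjoint groups*: $\mathcal A=[k]$, and the groups are the singletons.
- *$t$ binary attributes*: $\mathcal A=\{\pm1\}^t$, and the groups are the $2t$ sets $\{a:a_l=\pm1\}$.

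### 2.1 Notations

- $|\cdot|$ is the Euclidean norm for vectors, and $n$ is the number of negative examples ($Y_i=0$).
- A *classifier* $f$ is described by functions $f_i:\mathcal A\to[0,1]$. Here $f_i(a)$ is the probability of accepting individual $i$ if her attribute is $a$. We write $p_i=f_i(A_i)$.
- A classifier is *$A$-blind* if each $f_i$ is constant. A *decision vector* $D\in\{0,1\}^m$ is a special case.

### 2.2 Fairness

The rate $\mathrm{FP}_G(f)$ is the average of $p_i$ over the negative examples in group $G$, and $\mathrm{TP}_G(f)$ is the average over the positive ones. Equalized odds asks that both agree across groups. Our lower bounds need only false positives. In the two cases above we define, respectively,
$$\mathrm{gap}(f)=\max_{a,a'}|\mathrm{FP}_a-\mathrm{FP}_{a'}|,\qquad \mathrm{gap}(f)=\Big(\frac1t\sum_{l=1}^t(\mathrm{FP}_{a_l=1}-\mathrm{FP}_{a_l=-1})^2\Big)^{1/2}.$$

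A constant classifier has gap zero, so a lower bound must exclude it. Pair each value $a$ with a partner $\bar a$. For even $k$ we pair $2j-1$ with $2j$, and for sign vectors we set $\bar a=-a$.

**Definition 2.1 (Informative Classifier).** Let $\bar p_i=\frac12(f_i(A_i)+f_i(\bar A_i))$. We call $f$ *informative* if at least $n/10$ negative examples have $\bar p_i\ge2/3$ and at least $n/10$ have $\bar p_i\le1/3$.

A decision vector is informative exactly when its overall false positive rate lies in $[0.1,0.9]$.

### 2.3 Differential Privacy

**Definition 2.2 ([DMNS06, JKM+19]).** An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-DP* if $\Pr[\mathcal M(A)\in O]\le e^\epsilon\Pr[\mathcal M(A')\in O]+\delta$ for all public data, all events $O$, and all $A,A'\in\mathcal A^m$ that differ in one individual. It is *$\epsilon$-DP*, or purely private, if $\delta=0$.

Throughout, $0<\epsilon\le1$. We use two standard facts [DR14]. Pure privacy parameters add under adaptive composition. If one individual changes a score $H$ by at most $\epsilon/2$, then sampling with probability proportional to $e^{-H}$ is $\epsilon$-DP.

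## 3 Differentially Private Fair Learning: A Lower Bound

The following theorem places no condition on the hypothesis class or on the public data.

**Theorem 3.1 (Fairness-Privacy Tradeoff).** There are absolute constants $c,C>0$ for which the following holds. Fix public data with $n$ negative examples, and let $\delta\le1/n$.

(a) Let $k\ge C$ be even with $k/\epsilon\le n^{1/3}$, and draw the $A_i$ independently and uniformly from $[k]$. With probability at least $0.99$, the output $f$ of any $(\epsilon,\delta)$-DP learner is either uninformative or satisfies
$$\mathrm{gap}(f)\ge \frac{c\,k\ln k}{\epsilon n}.$$

(b) Let $t\ge C$ with $t/\epsilon\le n^{1/3}$. There is a set $U\subseteq\{\pm1\}^t$, depending only on $t$ and $n$, such that the same holds for $A_i$ drawn independently and uniformly from $U$, with
$$\mathrm{gap}(f)\ge\frac{c\sqrt{t\min\{t,\ln n\}}}{\epsilon n}.$$

The proof is in Appendix A. We hold the output fixed and change the attributes of $r$ people whom it treats alike. This moves the vector of imbalances by order $r$ in a direction that we choose, while changing probabilities by a factor of only $e^{O(\epsilon r)}$. If there are many more than $e^{O(\epsilon r)}$ separated directions, the imbalance cannot concentrate near zero.

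On simple data, accuracy already forces a classifier to be informative.

**Corollary 3.2 (Error-Fairness-Privacy Tradeoff).** Let $X$ be binary. Suppose $(X,Y)$ takes each of the values $(0,0),(1,1)$ on $m/3$ examples, and each of $(0,1),(1,0)$ on $m/6$ examples. In either setting of Theorem 3.1, each of the following holds with probability at least $0.98$.

1. The output of any given $(\epsilon,\delta)$-DP learner has error above $0.37$ or obeys the stated lower bound on the gap.
2. Some classifier has error below $0.34$ and satisfies equalized odds exactly.

Predicting $X$ is private and has error $1/3$, while a constant prediction is private and fair. So only the three requirements together conflict. In case (a) we have $\hat q\approx1/(2k)$. Hence Theorem 3.1 of [JKM+19], with target violation zero and constant confidence, matches the lower bound up to a constant.

## 4 Differentially Private Fair Learning: Rounding

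We first treat the case in which all acceptance probabilities are $1/2$. Individual $i$ holds a private vector $v_i$ with $|v_i|\le1$. We seek private signs $\chi\in\{\pm1\}^m$ for which $S=\sum_i\chi_iv_i$ is small. Let $N$ be a public bound on the number of distinct $v_i$. The choice $N=m$ is always valid.

A natural score is
$$\frac{|S|^2}{2\sigma^2}=\max_y\Big\{\sum_i\chi_i\langle y,v_i\rangle-\frac{\sigma^2}{2}|y|^2\Big\},$$
but its sensitivity grows with $|S|$. Algorithm 1 bounds each person's contribution inside the maximum.

> **Algorithm 1: DP-balance**
>
> **Input:** $v_1,\dots,v_m$, the bound $N$, and $\epsilon$.
>
> 1. Set $\ell=\ln(100N)$, $b=\epsilon/16$ and $\sigma=50\sqrt\ell/b$.
> 2. Let $\rho(x)=x$ if $|x|\le b$, and $\rho(x)=-7b$ otherwise.
> 3. Let $H(\chi)=\sup_y\big\{\sum_i\rho(\chi_i\langle y,v_i\rangle)-\frac{\sigma^2}{2}|y|^2\big\}$.
>
> **Output:** $\chi\in\{\pm1\}^m$, drawn with probability proportional to $e^{-H(\chi)}$.

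**Theorem 4.1 (Private Vector Balancing).** Algorithm 1 is $\epsilon$-DP, and it outputs $\chi$ and $-\chi$ with equal probability. In every dimension,
$$\mathbb E\,e^{\langle\theta,S\rangle}\le3e^{\sigma^2|\theta|^2/2}\quad\text{for all }|\theta|\le\frac\epsilon{64},\qquad\text{where }\sigma=\frac{800\sqrt{\ln(100N)}}{\epsilon}.$$

Privacy is immediate. The work is to show that bounding the contributions has little effect on the distribution. This takes three lemmas, proved in Appendix B. Write $\mathbb E_0$ for expectation over uniform signs and set $Z=\mathbb E_0e^{-|S|^2/2\sigma^2}$. Let $\mu$ be the distribution on signs proportional to $e^{-|S|^2/2\sigma^2}$.

**Lemma 4.2 (The Quadratic Score).** For all $h\in\mathbb R^m$ and all vectors $z$,
$$\mathbb E_0\,e^{\langle h,\chi\rangle-|S-z|^2/2\sigma^2}\le2e^{13|h|^2}Z.$$

**Lemma 4.3 (Upper Bound on the Private Score).** With probability at least $0.8$ under $\mu$, we have $H(\chi)\le|S|^2/2\sigma^2$.

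**Lemma 4.4 (Lower Bound on the Private Score).** Let $V$ be the matrix whose columns are the distinct $v_i$. For every $\chi$,
$$e^{-H(\chi)}\le\sum_{q}e^{-\sigma^2b^2\|q\|_1/2}\;e^{-|S-\sigma^2bVq|^2/2\sigma^2},$$
where $q$ ranges over integer vectors.

### 4.1 An Extension: Arbitrary Acceptance Probabilities

Let $p\in[0,1]^m$ be the acceptance probabilities of a published $A$-blind classifier, such as the output of the in-processing algorithm of [JKM+19]. The *imbalance* of a decision vector $D$ on group $G$ and label $y$ is
$$I_{G,y}=\sum_{i:\,A_i\in G,\ Y_i=y}(D_i-p_i).$$
Dividing by the number of terms gives the change in $\mathrm{FP}_G$ or $\mathrm{TP}_G$. The change in error is $(I_{\mathcal A,0}-I_{\mathcal A,1})/m$.

**Theorem 4.5 (Private Decisions).** Consider any finite family of groups in which each attribute value belongs to at most $t$ groups. There is an $\epsilon$-DP algorithm whose output $D\in\{0,1\}^m$ satisfies $\Pr[D_i=1]=p_i$ on every input. For each label $y$, and for $G$ equal to any group or to $\mathcal A$,
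$$\big(\mathbb E\,I_{G,y}^2\big)^{1/2}=O\left(\frac{\sqrt{t\ln(2\min\{m,|\mathcal A|\})}}{\epsilon}\right).$$
For $k\ge 2$ disjoint groups, it also satisfies $\mathbb E\max_{a,y}|I_{a,y}|=O(\ln k/\epsilon)$.

**Remark 4.1.** The regulator uses the attributes only to correlate the coins. Given $p$, nobody's chance of acceptance depends on anyone's attribute. For statistical parity the labels can be dropped, so the algorithm also applies to a fresh batch of applicants. If $p$ was learned from the same individuals, the two privacy costs add.

### 4.2 A Separation: Balancing vs. Counting

**Theorem 4.6 (Optimality).** Let $0\le\delta\le1/m$, $t\ge C$ and $t/\epsilon\le m^{1/3}$. For $t$ binary attributes, the smallest worst-case value of $\max_{G,y}(\mathbb E\,I_{G,y}^2)^{1/2}$ over all $(\epsilon,\delta)$-DP algorithms is
$$\Theta\left(\frac{\sqrt{t\min\{t,\ln m\}}}{\epsilon}\right).$$
For an even number $k\ge C$ of disjoint groups with $k/\epsilon\le m^{1/3}$, the smallest worst-case value of $\mathbb E\max_{a,y}|I_{a,y}|$ is $\Theta(\ln k/\epsilon)$. Both bounds of Theorem 3.1 are tight up to constants.

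By comparison, every $\epsilon$-DP estimate of $\sum_iA_i$ for $A_i\in\{\pm1\}^t$ has worst-case error $\Omega(\min\{m,t/\epsilon\})$ per coordinate [HT10, SU16]. When $m$ is polynomial in $t$, balancing is therefore more accurate than counting by a factor of order $\sqrt{t/\ln t}$. Moreover, allowing $\delta\le1/m$ improves balancing by at most a constant factor.

## A Appendix for the Lower Bound

### A.1 Shifting the Imbalance

We condition on the attributes of the positive examples and let $i$ range over the negative ones. In both parts of Theorem 3.1, $A_i$ will be uniform on $2M$ values that form $M$ pairs $\{a,\bar a\}$. Encode $A_i$ by its pair and a sign $s_i$. Let $B_j$ be the set of individuals in pair $j$, and put
$$\nu=\frac nM,\qquad\tau=\frac1n\sum_ip_i,\qquad u_j=\sum_{i\in B_j}(p_i-\tau)s_i.$$

Call the sample *regular* if each of the $2M$ values occurs $\nu/2\pm\nu/400$ times. This fails with probability at most $4Me^{-\Omega(\nu)}$. On a regular sample, $|B_j|\le2\nu$ and $|\sum_{i\in B_j}s_i|\le\nu/200$.

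Let $J_{\rm hi}=\{i:\bar p_i\ge2/3\}$ and $J_{\rm lo}=\{i:\bar p_i\le1/3\}$. These sets are determined by $f$ and the $B_j$, without reference to the signs. Let $J=J_{\rm hi}$ if $\tau\le1/2$, and $J=J_{\rm lo}$ otherwise. On $J$, the numbers $\bar p_i-\tau$ have a common sign and magnitude in $[1/6,1]$.

Call pair $j$ *usable* if the sample is regular and $|B_j\cap J|\ge\nu/20$. If the sample is regular and $f$ is informative, then the unusable pairs contain at most $n/20$ members of $J$. So at least $M/40$ pairs are usable.

**Lemma A.1.** Let $1\le r\le\epsilon\nu/400$ be an integer, and set
$$\Lambda_j=\{\lambda e_j+\xi:\ r/3\le|\lambda|\le2r,\ \|\xi\|_1\le r/100\}.$$
For every closed set $K\subseteq\mathbb R^M$,
$$\Pr[j\text{ usable},\ u\in K]\le4e^{2\epsilon r}\big(\Pr[u\in K+\Lambda_j]+120r\delta\big).$$

*Proof.* Condition on $B_1,\dots,B_M$. We may assume $|B_j|\le2\nu$, since otherwise the event on the left is empty. Split that event into four parts, according to the choice of $J$ and the majority sign in $B_j\cap J$. We treat the part $F_0$ with $J=J_{\rm hi}$ and majority sign $+$, ties included. The other parts are handled identically.

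Write $s^i$ for $s$ with sign $i$ flipped, and define
$$F_{q+1}=\{(s^i,f):(s,f)\in F_q,\ i\in B_j\cap J_{\rm hi},\ s_i=+1\}.$$
Let $n_\pm(s,f)$ count the signs $\pm$ in $B_j\cap J_{\rm hi}$, and let $h=n_++n_-$. On $F_q$ with $q\le r$ we have $h\ge\nu/20$, and hence $r\le\epsilon h/6$. On these sets, therefore,
$$n_+\ge\frac h2-r\ge\frac\nu{60},\qquad\frac{n_-}{n_+}\le\frac{1+\epsilon/3}{1-\epsilon/3}\le e^\epsilon.$$

Fix $q<r$. For $i\in B_j$, let $\varphi_i(s,f)=1/n_+$ if $(s,f)\in F_q$, $i\in J_{\rm hi}$ and $s_i=+1$. Let $\varphi_i=0$ otherwise. Then $\sum_i\varphi_i=\mathbf 1_{F_q}$ and $\varphi_i\le60/\nu$. Since $s$ and $s^i$ are neighbors with the same distribution, privacy gives
$$\mathbb E\varphi_i(s,f)\le e^\epsilon\,\mathbb E\varphi_i(s^i,f)+60\delta/\nu,$$
where on both sides $f$ is the output on $s$. Also,
$$\sum_i\varphi_i(s^i,f)\le\mathbf 1_{F_{q+1}}\frac{n_-}{n_++1}\le e^\epsilon\mathbf 1_{F_{q+1}}.$$
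Thus $\Pr[F_q]\le e^{2\epsilon}\Pr[F_{q+1}]+120\delta$. Iterating gives $\Pr[F_0]\le e^{2\epsilon r}(\Pr[F_r]+120r\delta)$.

It remains to show that $u\in K+\Lambda_j$ on $F_r$. A point $(s',f)\in F_r$ arises from some $(s,f)\in F_0$ by flipping $r$ equal signs in $B_j\cap J_{\rm hi}$. With $\tau$ held fixed, each flip changes $u_j$ by $-2s_i(\bar p_i-\tau)$. The total change has magnitude in $[r/3,2r]$. Finally, $\tau$ moves by at most $r/n$. This changes $u$ by at most $\frac rn(M\nu/200+2r)\le r/100$ in $\ell_1$ norm. ∎

### A.2 Proof of Theorem 3.1

The hypotheses imply $n\ge C^3$. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $C$ grows.

**(a)** Take $M=k/2$ and $r=\lfloor\ln M/(4\epsilon)\rfloor$. Since $\epsilon^2\nu\ge n^{1/3}$, Lemma A.1 applies, and the sample is regular with probability $1-o(1)$.

Let $K=\{\|u\|_\infty\le r/10\}$. In $K+\Lambda_j$, coordinate $j$ is the only one larger than $0.11r$ in absolute value. So these $M$ sets are disjoint.

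Let $E$ be the event that the sample is regular, $f$ is informative and $u\in K$. Summing the lemma over $j$ gives
$$\frac M{40}\Pr[E]\le4\sqrt M\,(1+120r\delta M).$$
Since $r\delta\sqrt M\le n^{-2/3}$, we obtain $\Pr[E]=o(1)$.

The number $\tau$ is a weighted average of the groups' false positive rates, so $|u_j|\le|B_j|\,\mathrm{gap}(f)$. On a regular sample, $u\notin K$ therefore implies $\mathrm{gap}(f)\ge r/(20\nu)=\Omega(k\ln k/(\epsilon n))$.

**(b)** Let $d=\min\{t,\lfloor\ln n\rfloor\}$. Choose a power of two $L$ with $t/2<Ld\le t$, and let $h_1,\dots,h_L$ be the rows of an $L\times L$ Hadamard matrix.

For fixed $w\in\{\pm1\}^d$, Hoeffding's inequality shows that at most a $2e^{-d/8}$ fraction of sign vectors $w'$ have $|\langle w,w'\rangle|>d/2$. So we can greedily choose a set $\mathcal W$ of $W=\lceil e^{d/8}/2\rceil$ sign vectors whose lines make pairwise angles of at least $60^\circ$. Define
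$$U=\{\pm(h_\alpha\otimes w,\,1,\dots,1):\alpha\in[L],\ w\in\mathcal W\}\subseteq\{\pm1\}^t.$$

There are $M=LW\le tn^{1/8}$ pairs, indexed by $(\alpha,w)$. Take $r=\lfloor\ln W/(4\epsilon)\rfloor=\Theta(d/\epsilon)$. Since $\epsilon^2\nu\ge n^{5/24}$, the lemma again applies, and the sample is regular with probability $1-o(1)$.

Put $T_\alpha=\sum_wu_{(\alpha,w)}w$ and $K_\alpha=\{u:|T_\alpha|\le r\sqrt d/10\}$. If $u\in K_\alpha+\Lambda_{(\alpha,w)}$, then $T_\alpha=\lambda w+\zeta$ with $|\zeta|\le0.11r\sqrt d<|\lambda w|/2$. Thus $T_\alpha$ makes an angle of less than $30^\circ$ with the line through $w$. For fixed $\alpha$, these $W$ sets are therefore disjoint.

Let $E$ be the event that the sample is regular, $f$ is informative, and $\sum_\alpha|T_\alpha|^2\le Lr^2d/8000$. On $E$, at most $L/80$ indices $\alpha$ have $u\notin K_\alpha$. So at least $M/80$ pairs $(\alpha,w)$ are usable and have $u\in K_\alpha$. Summing the lemma over all pairs gives
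$$\frac M{80}\Pr[E]\le4\sqrt W\,(L+120r\delta M).$$
Hence $\Pr[E]\le320(W^{-1/2}+120r\delta\sqrt W)=o(1)$.

Finally, let $T=\sum_i(p_i-\tau)A_i$. Its first $Ld$ coordinates are $\sum_\alpha h_\alpha\otimes T_\alpha$, so $|T|^2\ge L\sum_\alpha|T_\alpha|^2$. Suppose attribute $l$ splits the negatives into parts of sizes $n'$ and $n''$. Since $\sum_i(p_i-\tau)=0$, their false positive rates differ by $\frac12|T(l)|(1/n'+1/n'')\ge2|T(l)|/n$. For a regular sample and an informative $f$ outside $E$, we conclude that
$$\mathrm{gap}(f)^2\ge\frac{4|T|^2}{tn^2}\ge\frac{tr^2}{8000\,dn^2}=\Omega\Big(\frac{td}{\epsilon^2n^2}\Big).\qquad∎$$

### A.3 Proof of Corollary 3.2

By Chernoff's bound, with probability $1-o(1)$ the count of every triple $(x,y,a)$ is within a factor $1\pm o(1)$ of its mean. On this event, every classifier $f(x,a)$ has error
$$\tfrac13+\tfrac13\operatorname{avg}_{x,a}|f(x,a)-x|+o(1).$$

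If the error is at most $0.37$, then $\operatorname{avg}_a|f(x,a)-x|\le0.22+o(1)$ for each $x$. By Markov's inequality, at least a $0.34-o(1)$ fraction of pairs have $\frac12(f(x,a)+f(x,\bar a))$ within $1/3$ of $x$. Each value of $x$ accounts for at least a third of the negatives, so $f$ is informative. Part 1 now follows from Theorem 3.1.

For part 2, start from $f(0,a)=0.01$ and $f(1,a)=0.99$. For each $a$, the linear map from these two numbers to $(\mathrm{FP}_a,\mathrm{TP}_a)$ is within $o(1)$ of the invertible matrix $\frac13\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Adjustments of size $o(1)$ therefore equalize both rates over all values $a$, and hence over all groups. The resulting error is below $0.34$. ∎

## B Appendix for Rounding

### B.1 Proof of Lemma 4.2

Let $g$ be a standard Gaussian vector, and write $\gamma$ for both its density and its law. Put $x_i=\langle g,v_i\rangle/\sigma$. The Gaussian characteristic function gives
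$$\mathbb E_0\,e^{\langle h,\chi\rangle-|S-z|^2/2\sigma^2}=\mathbb E_g\,e^{-\mathrm i\langle g,z\rangle/\sigma}\prod_i\cosh(h_i+\mathrm ix_i).$$

Set $a=1/5$, $\phi(x)=\max\{|\cos x|,\sin a\}$ and $\psi(x)=\cos x\cdot\mathbf 1[|x|\le\pi/2]$. By Bernoulli's inequality and $\sin^{-2}a\le26$,
$$|\cosh(h_i+\mathrm ix)|^2=\cos^2x+\sinh^2h_i\le\phi(x)^2(\cosh^2h_i)^{26}\le\phi(x)^2e^{26h_i^2}.$$

Define $F=\gamma\prod_i\phi(x_i)$, $F_0=\gamma\prod_i\psi(x_i)$ and $Z_0=\int F_0$. The left side of the lemma is at most $e^{13|h|^2}\int F$. Pointwise we have $\gamma\prod_i\cos x_i\ge2F_0-F$, so $Z\ge2Z_0-\int F$. It therefore suffices to prove that $\int F\le Z_0/0.98$.

*Bounding one cell.* Cover $\mathbb R$ by closed intervals $P_q$ centered at $q\pi/2$, for $q\in\mathbb Z$. The half-width is $\pi/2-a$ for even $q$ and $a$ for odd $q$. Let $\beta_q=|\cos|\cdot\mathbf 1_{P_q}$ for even $q$, and $\beta_q=\tan a\cdot\mathbf 1_{P_q}$ for odd $q$. For $x,x'\in P_q$,
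$$\sqrt{\phi(x)\phi(x')}\le\beta_q\Big(\frac{x+x'}2\Big)\,\psi\Big(\frac{x-x'}2\Big).$$
For even $q$ this follows from $\cos(u+r)\cos(u-r)=\cos^2u-\sin^2r\le\cos^2u\cos^2r$. For odd $q$ it follows from $|x-x'|/2\le a$.

For $\mathbf q\in\mathbb Z^m$, define
$$C_{\mathbf q}=\{g:x_i\in P_{q_i}\text{ for all }i\},\qquad\kappa_{\mathbf q}=\sup_ge^{-|g|^2/2}\prod_i\beta_{q_i}(x_i).$$
By the parallelogram law, $\sqrt{F(g)F(g')}\le\kappa_{\mathbf q}F_0((g-g')/2)$ for all $g,g'\in C_{\mathbf q}$.

The Prékopa–Leindler inequality states that if nonnegative measurable functions satisfy $f_3(\frac{x+y}2)\ge\sqrt{f_1(x)f_2(y)}$ for all $x,y$, then $\int f_3\ge(\int f_1\int f_2)^{1/2}$. Applied to $F\mathbf 1_{C_{\mathbf q}}$ and its reflection, it gives $\int_{C_{\mathbf q}}F\le\kappa_{\mathbf q}Z_0$.

*Summing over cells.* Let $\beta_q^+(x)=\sup_{|s|\le a}\beta_q(x+s)$. We claim that $\sum_q\beta_q^+\le1$. At distance more than $2a$ from all odd multiples of $\pi/2$, only one term is nonzero. Elsewhere, the odd term is $\tan a$ and the even terms total at most $\max\{\sin3a,2\sin a\}\le3a$. Since $\tan a+3a<1$, the claim follows.

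Let $K=\{g:|x_i|\le a\text{ for all }i\}$. Then $\gamma(K)\ge1-2Ne^{-\sigma^2/50}\ge0.98$. Since $K$ is symmetric, $\gamma(g_0+K)\ge e^{-|g_0|^2/2}\gamma(K)$ for every $g_0$. Restricting the expectation to $g_0+K$ and taking the supremum over $g_0$ gives
$$\mathbb E_g\prod_i\beta^+_{q_i}(x_i)\ge0.98\,\kappa_{\mathbf q}.$$
Summing over $\mathbf q$ and using the claim, we get $\sum_{\mathbf q}\kappa_{\mathbf q}\le1/0.98$. ∎

We record two consequences of the lemma. The first takes $z=0$, and the second takes $h=0$ and completes the square:
$$\mathbb E_\mu e^{\langle h,\chi\rangle}\le2e^{13|h|^2},\tag{1}$$
$$\mathbb E_0\,e^{\langle\theta,S\rangle-|S-z|^2/2\sigma^2}\le2Z\,e^{\langle\theta,z\rangle+\sigma^2|\theta|^2/2}.\tag{2}$$

### B.2 Proof of Lemma 4.3

We must control, for all $y$ at once, the individuals whose contribution is altered by $\rho$.

**Lemma B.1.** With probability at least $0.9$ under $\mu$, the following holds for every vector $w$. Writing $\omega_i=\langle w,v_i\rangle$, there is a set $R$ with $\{i:|\omega_i|>3\}\subseteq R\subseteq\{i:|\omega_i|>1\}$ and
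$$\Big|\sum_{i\in R}\chi_i\omega_i\Big|\le|R|+26000\,\ell\,|w|^2.$$

*Proof. Step 1: approximations.* Let $j_*$ be the least nonnegative integer with $2^{j_*}\ge|w|$, and set $w_j=0$ for $j\ge j_*$. For $j=j_*-1,\dots,0$, start from $w'=w_{j+1}$. While some $v\in\{\pm v_i\}$ has $\langle w-w',v\rangle>2^j$, add $2^jv$ to $w'$. Call the result $w_j$.

Each step at scale $j$ decreases $|w-w'|^2$ by at least $4^j$. If there are $T_j$ such steps, then
$$\sum_j4^jT_j\le|w|^2,\qquad|\langle w-w_j,v_i\rangle|\le2^j\quad\text{for all }i\text{ and all }j\ge0.$$

Let $R_j$ be the set of $i$ for which $j$ is the largest index with $|\langle w_j,v_i\rangle|>2^{j+1}$. These sets are disjoint. For $i\in R_j$, comparison with $w_j$ and $w_{j+1}$ gives $2^j<|\omega_i|\le6\cdot2^j$. If $|\omega_i|>3$, then $|\langle w_0,v_i\rangle|>2$. So $R=\bigcup_jR_j$ satisfies the two inclusions.

*Step 2: a countable family of sets.* A *word* $\Gamma$ is a nonempty finite list of pairs $(d,v)$, with $d\in\mathbb Z_{\ge0}$ and $v\in\{\pm v_i\}$. Its cost is $c(\Gamma)=\sum_{(d,v)\in\Gamma}(d+\ell)$. The weights $e^{-(d+\ell)}$ of single pairs sum to at most $0.032$, so $\sum_\Gamma e^{-c(\Gamma)}\le0.04$.

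For integers $p\ge0$, let $y_p=\sum_{(d,v)\in\Gamma,\,d\ge p}2^dv$. Define
$$R(\Gamma)=\{i:|\langle y_0,v_i\rangle|>2,\text{ and }|\langle y_p,v_i\rangle|\le2^{p+1}\text{ for all }p\ge1\}.$$
If $R_j$ is nonempty, then $R_j=R(\Gamma_j)$, where $\Gamma_j$ records each step $2^{j'}v$ with $j'\ge j$ as the pair $(j'-j,v)$. Moreover,
$$\sum_j4^jc(\Gamma_j)\le\sum_{j'}4^{j'}T_{j'}\sum_{d\ge0}4^{-d}(d+\ell)\le2\ell|w|^2.\tag{3}$$

*Step 3: one inequality per word.* Form $\tilde v_i$ by appending to $v_i$ a standard basis vector of $\mathbb R^N$ that identifies its value among the distinct vectors. Then $|\tilde v_i|^2\le2$. Fix a word $\Gamma$ with $R(\Gamma)\neq\emptyset$, and put
$$c=c(\Gamma),\qquad\lambda=|R(\Gamma)|/c,\qquad\Sigma=\sum_{i\in R(\Gamma)}\tilde v_i\tilde v_i^\top,\qquad\tilde S=\sum_{i\in R(\Gamma)}\chi_i\tilde v_i.$$

By (1), $\mathbb E_\mu\exp(\langle\theta,\tilde S\rangle-13\theta^\top\Sigma\theta)\le2$ for every $\theta$. Integrating over $\theta\sim\mathcal N(0,I/\lambda)$ yields
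$$\mathbb E_\mu\exp\Big(\max_\theta\big\{\langle\theta,\tilde S\rangle-13\theta^\top\Sigma\theta-\tfrac\lambda2|\theta|^2\big\}\Big)\le2\det(I+26\Sigma/\lambda)^{1/2}\le2e^{26c}.$$
So, except with probability $2e^{-c}$,
$$\langle\theta,\tilde S\rangle\le13\theta^\top\Sigma\theta+\tfrac\lambda2|\theta|^2+27c\quad\text{for all }\theta.\tag{4}$$
With probability at least $0.9$, (4) holds for all words simultaneously. This event does not depend on $w$.

*Step 4: summing the scales.* For each nonempty $R_j$, there is a vector $\tilde w$ with $\langle\tilde w,\tilde v_i\rangle=\omega_i$ on $R_j$ and
$$|\tilde w|^2\le L_j^2:=\min\{|w|^2,\ 36N4^j\}.$$
Indeed, we may use either $w$ itself or the appended coordinates alone. Apply (4) to $\Gamma_j$ and $\theta=\pm\alpha\tilde w$, where $1/\alpha=468\cdot4^j+L_j^2/(2c(\Gamma_j))$. This gives
$$\Big|\sum_{i\in R_j}\chi_i\omega_i\Big|\le|R_j|+12636\cdot4^jc(\Gamma_j)+13.5L_j^2.$$

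Every $j<j_*$ has $4^j<|w|^2$. Hence at most $\log_4(36N)+1$ of these indices satisfy $36N4^j>|w|^2$. The remaining values $L_j^2$ form a geometric series with sum at most $\frac43|w|^2$. Thus $\sum_jL_j^2\le2\ell|w|^2$. Summing over $j$ and using (3) completes the proof. ∎

*Proof of Lemma 4.3.* Let $y^*=S/\sigma^2$. By (2) with $z=0$ and a union bound, $|\langle y^*,v_i\rangle|\le b$ for all $i$, except with probability $4Ne^{-\sigma^2b^2/2}<0.1$. Assume this event and the event of Lemma B.1.

Write an arbitrary $y$ as $y^*+2bw$, and put $x_i=\langle y,v_i\rangle$. The expression inside the supremum defining $H$ equals
$$\frac{|S|^2}{2\sigma^2}-2\sigma^2b^2|w|^2+\sum_{i:|x_i|>b}(-\chi_ix_i-7b).$$

Take $R$ from Lemma B.1. Every $i\in R$ has $|x_i|>b$, so it appears in the sum. Every $i\notin R$ has $|x_i|\le7b$, so it contributes at most zero. The sum is therefore at most
$$2b\Big|\sum_{i\in R}\chi_i\omega_i\Big|-6b|R|\le52000\,b\ell|w|^2.$$
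Since $\sigma^2b\ge40000\,\ell$, this is at most $2\sigma^2b^2|w|^2$. ∎

### B.3 Proofs of Lemma 4.4 and Theorem 4.1

*Proof of Lemma 4.4.* Restricting the supremum and applying Lagrangian duality gives
$$H(\chi)\ge\max_{\|V^\top y\|_\infty\le b}\Big\{\langle y,S\rangle-\frac{\sigma^2}2|y|^2\Big\}=\min_x\Big\{\frac{|S-Vx|^2}{2\sigma^2}+b\|x\|_1\Big\}.$$

Let $x$ be a minimizer and let $\eta=\sigma^2b$. Round each $x_j/\eta$ to an adjacent integer $q_j$, independently and without bias. Then $\mathbb E\,\eta\|q\|_1=\|x\|_1$ and $\operatorname{Var}(\eta q_j)\le\eta|x_j|$. The columns of $V$ have norm at most $1$, so
$$\mathbb E\Big[\frac{|S-\eta Vq|^2}{2\sigma^2}+\frac{\eta b}2\|q\|_1\Big]\le\frac{|S-Vx|^2}{2\sigma^2}+b\|x\|_1\le H(\chi).$$
Hence a single term of the sum in the lemma is already at least $e^{-H(\chi)}$. ∎

*Proof of Theorem 4.1.* The values of $\rho$ lie in $[-7b,b]$. Replacing one vector therefore changes $H$ by at most $8b=\epsilon/2$, which gives privacy. Substituting $-y$ for $y$ shows that $H(-\chi)=H(\chi)$.

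Lemma 4.3 gives $\mathbb E_0e^{-H}\ge0.8Z$. For $|\theta|\le b/4$ we have $\langle\theta,\sigma^2bVq\rangle\le\sigma^2b^2\|q\|_1/4$. Lemma 4.4 and (2) then give
$$\mathbb E_0\,e^{\langle\theta,S\rangle-H}\le2Ze^{\sigma^2|\theta|^2/2}\Big(\sum_{q\in\mathbb Z}e^{-625\ell|q|}\Big)^N\le2.1\,Ze^{\sigma^2|\theta|^2/2}.$$
Dividing the two bounds proves the theorem. ∎

### B.4 Proofs of Theorems 4.5 and 4.6

*Proof of Theorem 4.5.* Theorem 4.1 applies whenever $|\theta|\le12.5\sqrt\ell/\sigma$. Let $e$ be a unit vector, and let $e_1,\dots,e_{N'}$ be unit vectors with $N'\le N$. Then
$$\mathbb E\langle e,S\rangle^2\le8\sigma^2,\qquad\mathbb E\max_{l}|\langle e_l,S\rangle|\le\sigma\sqrt{2\ell}.\tag{5}$$
The first bound uses $x^2\le2(\cosh x-1)$ with $\theta=\pm e/\sigma$. The second is the usual exponential moment bound on a maximum, with $\theta=\pm\sqrt{2\ell}\,e_l/\sigma$.

Take $N=\min\{m,2|\mathcal A|\}$. Let $v_i$ have coordinates $\mathbf 1[A_i\in G,\,Y_i=y]/\sqrt{t+1}$, where $y\in\{0,1\}$ and $G$ ranges over the groups and $\mathcal A$. Then $|v_i|\le1$, and $I_{G,y}$ is $\sqrt{t+1}$ times a coordinate of $\sum_i(D_i-p_i)v_i$.

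Let $j_0=\lceil\log_2m\rceil$. First round each $p_i$, independently and without bias, to an adjacent multiple of $2^{-j_0}$. This uses no private data and moves $\sum_ip_iv_i$ by at most $1$. Then, for $j=j_0,\dots,1$:

1. Select the individuals whose current value is an odd multiple of $2^{-j}$.
2. Run Algorithm 1 on their vectors with parameter $\epsilon_j=\frac\epsilon2(2/3)^j$.
3. Add $2^{-j}\chi_i$ to their values.

All values stay in $[0,1]$ and end in $\{0,1\}$. Each selected set depends only on earlier outputs, and $\sum_j\epsilon_j\le\epsilon$, so the procedure is $\epsilon$-DP. Each stage has conditional mean zero by symmetry, so $\mathbb ED_i=p_i$.

Stage $j$ has $\sigma_j=2\sigma(3/2)^j$, and $\sum_j2^{-j}\sigma_j\le6\sigma$. Apply (5) conditionally at each stage and use the triangle inequality. This gives both bounds. For the bound on the maximum, note that at most $N$ of the pairs $(a,y)$ occur in the sample, and the others have zero imbalance. ∎

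*Proof of Theorem 4.6.* The upper bounds are those of Theorem 4.5.

Now take $p_i=1/2$ for all $i$, and draw the attributes as in Theorem 3.1. A decision vector is informative unless $|I_{\mathcal A,0}|>0.4n$. Here $I_{\mathcal A,0}$ is a sum of two group imbalances for binary attributes, and of $k$ group imbalances for disjoint groups. On a regular sample we have, in the two respective cases,
$$\mathrm{gap}(D)^2\le\frac{18}{tn^2}\sum_GI_{G,0}^2,\qquad\mathrm{gap}(D)\le\frac{4k}n\max_a|I_{a,0}|.$$

Suppose an algorithm has worst-case imbalance $\Delta$, in the sense of the theorem, with $\Delta$ at most a constant times the claimed rate. By Markov's inequality, with probability at least $0.9$ its output is informative and has gap $O(\Delta/n)$ or $O(k\Delta/n)$, respectively.

Applied to the algorithm of Theorem 4.5, this shows that Theorem 3.1 is tight. Applied to an arbitrary $(\epsilon,\delta)$-DP algorithm on data with all labels zero, so that $n=m$, it combines with Theorem 3.1 to give the lower bounds on $\Delta$. ∎
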